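# THE COST OF UNKNOWN FEATURES IN PATTERNS: CONDITIONAL LOWER BOUNDS FOR PREDICTION AND TRANSMISSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $M$ patterns on $N$ cells are unions of $K$ unknown features. With unlimited computation, their cells can be predicted with $K(M+N)$ errors, and the patterns can be transmitted in $K(M+N)$ bits. Polynomial-time prediction is known to be possible with $O(K^2(M+N))$ errors.

We show that the exponent 2 is optimal for partly exposed patterns, whatever internal representation the machine uses. The proof assumes that planted constraint systems with pairwise independent constraints over finite alphabets are pseudorandom. Under a subexponential form of this hypothesis, we also treat fully exposed patterns. No efficient lossless code guarantees $K^{2-\varepsilon}$ bits per pattern, or $K^{3/2-\varepsilon}\operatorname{polylog}N$ bits per pattern. Each lower bound allows an additional overhead of $\operatorname{poly}(K)\,N$.

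## I INTRODUCTION

### A. THE ECONOMY OF FEATURES

Block, Nilsson and Duda [1] proposed training the first layer of a learning machine to find a few features whose unions reconstitute the input patterns. They observed that a pattern could then be transmitted with one bit per feature. Their convergence proof requires features with very small overlaps, and they asked what can be done for unrestricted pattern sets.

Finding the fewest features is NP-hard [2], and so is approximating their number [3]. There are related hardness results for finding low-rank completions of a matrix [4]. Efficient algorithms exist when each feature has an identifying cell or a small identifying set of cells [5].

These hardness results concern machines that must exhibit a factorization. A machine might obtain the same economy from a quite different representation, as Hazan and Ma [6] showed for approximate linear superposition. For unions, too, a large part of the economy survives: margin methods predict with a number of errors per pattern that is quadratic in $K$ [7, 8].

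### B. STATEMENT OF THE PROBLEM

Can an efficient machine, free to use any representation, reduce this quadratic cost to the linear cost that features promise?

Under a hypothesis on planted constraint systems, we show that it cannot. For partly exposed patterns and lists of length $\operatorname{poly}(K)\,N$, the exponent 2 is optimal (Theorem 1). Under a stronger hypothesis, transmission at one bit per feature is unattainable even up to logarithmic factors (Theorem 2). We know of no earlier superlinear lower bound for either problem that is independent of the representation.

### C. SHARING OF FEATURES

An example shows the difficulty. Take $G$ groups of $b$ cells each. In each group, display one of about $b$ Hadamard codewords, masked by secret bits. The result can be made to look random. It also uses about $Gb$ features, one per apparently random bit, so it gives no superlinear bound.

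Each group, however, uses only one of its features at a time. The groups could share a common stock if each feature in use were switched on in exactly one group.

We construct a random *switch* that does this. The settings given to any two groups are independent and uniform, whichever codewords the groups require. A planted constraint system can therefore conceal the settings. A tree of switches lets $b^{1-\varepsilon}$ groups share $O(b\log b)$ features.

The sharing resembles the use of induced matchings to schedule a common channel [9]. The use of random constraint systems against learners of unrestricted form follows Daniely, Linial and Shalev-Shwartz [10]. Replacing pseudorandom values by random ones down a tree is the method of Goldreich, Goldwasser and Micali [11].

## II MATHEMATICAL FORMULATION

### A. THE GENERAL PROBLEM

A *pattern* is a subset of a retina of $N$ cells. Its members are black and the other cells are white. A list of $M$ patterns *has $K$ features* if there are sets $F_1,\dots,F_K$ such that each pattern is a union of some of them.

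In a *partly exposed* pattern, colors are given only on a set of exposed cells. A list of such patterns has $K$ features if it can be completed to a list that does.

We consider two tasks.

- **Prediction.** The exposed cells of the patterns are presented one at a time. The machine guesses each color and is then told the answer.
- **Transmission.** A deterministic encoder sees a whole list of fully exposed patterns. It produces a string from which a deterministic decoder recovers the list.

The algorithms may be told $K$, $M$ and $N$. They are *efficient* if they run in time polynomial in $MN$.

### B. TWO GENERAL SOLUTIONS

At most $2^{K(M+N)}$ fully exposed lists have $K$ features. Hence $K(M+N)$ bits suffice for transmission. A majority vote among the lists consistent with past answers makes at most $K(M+N)$ errors. Neither procedure is efficient.

An efficient machine can predict with at most

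$$23(K+1)^2(M+N) \tag{1}$$

errors. A bound of this order follows from [7, 8], and Appendix A gives a short proof. Listing the positions of the errors gives an efficient code of $O(K^2(M+N)\log MN)$ bits.

### C. THE HYPOTHESES

Let $\Sigma=\{0,1\}^k$, with addition modulo 2. A distribution $Q$ on $\Sigma^d$ is *admissible with noise $\eta$* if

- any two of its coordinates are independent and uniform, and
- it is a mixture in which the uniform distribution has weight $\eta>0$.

Choose secret tables $z_1,\dots,z_d:[n]\to\Sigma$ uniformly. A *planted sample* consists of independent uniform indices $a_1,\dots,a_d\in[n]$ and the values

$$z_1(a_1)+u_1,\ \dots,\ z_d(a_d)+u_d,\qquad u\sim Q. \tag{2}$$

All samples use the same tables. In a *null sample*, the values (2) are replaced by independent uniform values.

**Hypothesis A.** For each fixed admissible $Q$, circuits of polynomial size distinguish $n^{5/4}$ planted samples from as many null samples with advantage $o(1)$.

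**Hypothesis B.** There is $\delta>0$ such that the following holds for all large $n$. Let $Q$ be admissible with $d,|\Sigma|,1/\eta\le n^\delta$, and take any number of samples up to $n^{1+\delta}$. Call an array of indices *good* if, with that array fixed, circuits of size $2^{n^\delta}$ have advantage at most $2^{-n^\delta}$. Then all but a fraction $n^{-\delta}$ of the arrays are good.

Feldman, Perkins and Vempala [12, Conjecture 1.5] conjecture that about $n^{3/2}$ samples are needed in the pairwise independent case; see also [13]. Their conjecture concerns Boolean variables. Hypothesis A is its counterpart for finite alphabets and circuits, with fewer samples. The evidence includes statistical-query bounds [12] and sum-of-squares bounds [14].

Hypothesis B asks for subexponential security, as is often done for local generators [15]. Both hypotheses concern random indices. We assume nothing about arbitrary expanders, for which related conjectures fail [16].

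### D. THE LOWER BOUNDS

**Theorem 1.** *Assume Hypothesis A. Fix $0<\varepsilon<1/2$, $C\ge1$, and any sufficiently large $K$. For infinitely many $N$ there is a random list of $M$ partly exposed patterns, with $K^CN\le M\le K^{O(1)}N$, such that:*

1. *Each pattern has $D\ge K^{2-\varepsilon}$ exposed cells.*
2. *With probability $1-o(1)$, the list has $K$ features.*
3. *No circuit of polynomial size guesses a specified exposed color with probability greater than $1/2+o(1)$, even when given all exposed positions and all the other colors.*

*Moreover, no efficient machine guarantees at most $K^{2-\varepsilon}M+K^CN$ expected errors on lists with $K$ features.*

Here $K$ is fixed while $N\to\infty$, so the degree of the running time may depend on $K$. Together with (1), the theorem determines the exponent of $K$.

**Theorem 2.** *Assume Hypothesis B, and fix $0<\varepsilon<1/2$ and $C\ge1$. No efficient code achieves either of the following lengths on all fully exposed lists with $K$ features, for all $K,M,N$:*

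$$\text{(a)}\quad K^{2-\varepsilon}M+K^CN;\qquad\qquad \text{(b)}\quad \bigl(K^{3/2-\varepsilon}M+K^CN\bigr)(\log N)^C.$$

Section III gives one construction for both theorems. Appendix B contains the proofs.

## III THE CONSTRUCTION

Fix positive integers $h,w,c$ with $c>h$. Constants in $O(\cdot)$ may depend on these and on $\delta$. Let $G=2^q$ be large, with $w$ dividing $q$. Let $X$ be the field of $G$ elements, and let $E=\{0,1\}^w$. The noise $\eta\le1/4$ and the remaining parameters are chosen in Section III-D.

### A. ONE SWITCH

Divide the $q$ bits of an element of $X$ into $w$ equal blocks. Let $\mathcal L_1$ be the $\mathbb F_2$-span of the Boolean functions on $X$ that depend on one block. Let $\mathcal L$ be the span of those that depend on at most two blocks. A uniform member of either space has independent uniform values at any two distinct points. Also

$$\dim\mathcal L=O(G^\mu),\qquad \mu=\min(1,2/w). \tag{3}$$

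Theorem 1 uses only $w=1$, for which both spaces consist of all Boolean functions on $X$.

Let $Y$ be a positive Cartesian power of $X$. For $g\in X$, let $L_g(y)\in E$ be the first $w$ bits of the product of $g$ with the first coordinate of $y$. If $g\ne g'$, the linear map $L_g+L_{g'}$ is onto $E$.

To *draw a switch*, choose the following independently and uniformly:

- a point $x_g\in X$ and a function $\xi_g\in\mathcal L_1^w$ for each $g\in X$;
- a function $\phi:X\to Y$, each of whose output bits lies in $\mathcal L$;
- a function $r\in\mathcal L^w$.

Put $y_g=\phi(x_g)$ if $x_g$ differs from every other chosen point. Otherwise choose $y_g\in Y$ afresh. Define $e_g,\psi_g\in\mathcal L^w$ by

$$e_g(x)_j=\xi_g(x)_j\cdot[\,x\text{ and }x_g\text{ agree in block }j\,],\qquad \psi_g=L_g\circ\phi+r+e_g. \tag{4}$$

The *outputs* are the $G$ triples $(x_g,y_g,\psi_g)$. With probability $\eta$ the draw is *spoiled*: all outputs are then replaced by independent uniform triples, while $\phi$ and $r$ are retained.

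The draw *serves* $g$ if it is not spoiled, $x_g$ differs from every other point, and $\xi_g(x_g)$ is the all-ones vector $\mathbf 1$. Put $\beta_g=r(x_g)+\mathbf 1$.

**Lemma 1.**

1. *The distribution of the outputs is admissible with noise $\eta$.*
2. *If the draw serves $g$, then $y_g=\phi(x_g)$, and the equation $\psi_{g'}(x_g)+L_{g'}(y_g)=\beta_g$ holds exactly when $g'=g$.*
3. *The draw serves $g$ with probability at least $\pi=2^{-w}/4$. This event is independent of any one output.*

### B. A TREE OF SWITCHES

Put $Y_l=X^{h+1-l}$ and $\Pi_l=(X\times E)^l$ for $0\le l\le h$. Thus $X\times Y_l=Y_{l-1}$, and $\Pi_0$ contains only the empty sequence.

Consider a tree whose root has height $h$. A node $u$ of height $l\ge1$ has a child $ug$ for each $g\in X$. The nodes of height zero are called *bundles*. Below each bundle is one *leaf* for each nonzero $i\in Y_0$. The number of leaves is

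$$D=G^h(G^{h+1}-1). \tag{5}$$

Nodes other than the root and the leaves are called *inner*.

Each pattern is generated by the following four steps. Only the keys in Step 4 are common to different patterns.

**Step 1.** Each bundle $B$ draws a uniform seed $s_B\in Y_0$. Its leaf $i$ receives the *offset* $\langle i,s_B\rangle$, the inner product over $\mathbb F_2$. With probability $\eta$ the bundle is spoiled, and its leaves receive independent uniform offsets instead. This distribution of offsets is admissible.

For each repetition $\rho=1,\dots,R$, let $\tau_B^\rho$ be the function on $\Pi_0$ with value $s_B$.

**Step 2.** For $l=1,\dots,h$, each node $u$ of height $l$ draws an independent switch with $Y=Y_l$ for every $\rho$ and every $p\in\Pi_{l-1}$. From that switch define

$$\tau_u^\rho(p,x,\beta)=\phi(x),\qquad v_{ug}^{\rho,p}=\bigl((x_g,y_g)+\tau_{ug}^\rho(p),\ \psi_g\bigr). \tag{6}$$

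The offset $v_{ug}$ of the child is the list of these components. Let $k_l$ be its length in bits, and put $k_0=0$.

**Step 3.** Each child of a node of height $l$ receives a uniform *index* in $[n_l]$. Leaves with the same label $i$ share an index. Otherwise all indices are independent.

**Step 4.** Working downward, give each node $u$ other than the root the *shift*

$$\sigma_u=v_u+z_u(\text{names of the inner nodes above }u,\ \text{index of }u). \tag{7}$$

The *keys* $z_u$ are independent uniform tables. The *name* of an inner node is its index together with its shift. The name of a leaf is its index alone.

A *cell* consists of a leaf and a possible name for every non-root node on the path to it. Hence

$$N=D\,S_0\cdots S_h,\qquad S_l=n_l2^{k_l}. \tag{8}$$

A pattern exposes one cell for each leaf, namely the cell bearing the pattern's own names. That cell is black if the shift of the leaf is 1.

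### C. THE FEATURES

Fix the keys. By (7), a cell determines the offsets of the inner nodes on its path. It also determines the key bit $z$ of its leaf.

A *tag* at height $l$ is an element of $\Pi_l\times Y_l$. Given a repetition $\rho$, a tag at the root, and a cell, send the tag down the path of the cell as follows. Suppose the current tag is $(p,x,\beta;\,y)$, the next child is $g$, and that child's offset has component $(t,\psi)$ at $(\rho,p)$. The child *passes* the tag if

$$\psi(x)+L_g(y)=\beta, \tag{9}$$

and the tag then becomes $(p;\,(x,y)+t)$. If (9) fails, the tag is dropped.

A tag that reaches the bundle is an element $s\in Y_0$. The cell belongs to the feature defined by $\rho$ and the root tag if the tag reaches the bundle and $z+\langle i,s\rangle=1$, where $i$ labels the leaf. The number of these *tag features* is

$$R\,2^{wh}G^{h+1}. \tag{10}$$

### D. SELECTION OF THE PARAMETERS

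Put

$$M=G^cN,\qquad \eta=\frac1{20\,G^{c+h}D^2},\qquad R=\lceil\pi^{-h}\ln(1/\eta)\rceil=O(\log G). \tag{11}$$

Define $B_l=G^cD\,2^{k_l}S_0\cdots S_{l-1}$. We require

$$n_l^\delta\ge B_l^2\qquad(0\le l\le h). \tag{12}$$

For $l\ge1$, let $n_l$ be the least power of two satisfying (12). The choice of $n_0$ distinguishes two cases.

- *Case (A), for Theorem 1.* Take $\delta=1/4$, hold $G$ fixed, and let $n_0\to\infty$ through powers of two.
- *Case (B), for Theorem 2.* Take $\delta$ from Hypothesis B, let $n_0$ be the least power of two satisfying (12), and let $G\to\infty$.

Appendix B shows that, with probability $1-o(1)$, the resulting list needs only $O(G^{h+1}\log G)$ features. Yet each pattern carries about $G^{2h+1}$ apparently random colors.

## IV CONCLUDING COMMENTS

Under the stated hypotheses, no change of representation recovers the full economy of features for unrestricted pattern sets. For prediction from partly exposed patterns, the quadratic cost of margin methods cannot be reduced by any power of $K$.

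In the proof of Theorem 1, each exposed black cell is covered exactly once. The theorem therefore also applies to completing an ordinary integer product of two binary matrices with inner dimension $K$.

Three questions remain.

1. Our lists have length $\operatorname{poly}(K)\,N$. Much longer training might lower the cost per pattern.
2. In Theorem 2(a), our construction has $\log N$ nearly as large as $K$. When logarithmic factors are ignored, we locate the exponent for transmission only between $3/2$ and 2.
3. The switches use large alphabets. A proof from the Boolean conjecture of [12] alone would be desirable.

## APPENDIX A

### THE QUADRATIC UPPER BOUND

This is the log-determinant method of [8], specialized to unions.

Let $f_m\in\{0,1\}^K$ indicate the features used by pattern $m$, and let $f'_s$ indicate the features containing cell $s$. Normalize the vectors $(f_m,1)$ and $(f'_s,-1/2)$. Let $W^*$ be their Gram matrix, of order $n=M+N$. If $y=\pm1$ is the color of $s$ in $m$, then $yW^*_{ms}\ge\gamma=1/(2K+2)$.

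The machine keeps a symmetric matrix $\Theta$, initially zero. Let $\Phi(\Theta)$ be the maximum of $\operatorname{tr}(\Theta W)+\ln\det W$ over positive definite $W$ with unit diagonal. Put $\lambda=\gamma/4$. The machine computes the entry $W_{ms}$ of the maximizer to within $\lambda/4$, by convex programming, and predicts its sign. After an error it adds to $\Theta$ the matrix $A$ having $\lambda y$ in positions $(m,s)$ and $(s,m)$ and zeros elsewhere.

At the maximizer, $\Theta+W^{-1}$ is diagonal. Thus for every feasible $V$,

$$\operatorname{tr}((\Theta+A)V)+\ln\det V-\Phi(\Theta)=n-\operatorname{tr}((W^{-1}-A)V)+\ln\det(W^{-1}V).$$

The eigenvalues of $WA$ have modulus at most $2\lambda<1$. Maximizing the right side over all positive definite $V$ therefore gives $-\ln\det(I-WA)$. After an error, $yW_{ms}\le\lambda/4$, so

$$\det(I-WA)=(1-\lambda yW_{ms})^2-\lambda^2\ge1-\tfrac32\lambda^2.$$

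Each error thus raises $\Phi$ by at most $2\lambda^2$, and $\Phi(0)=0$. After $T$ errors, the choice $V=(W^*+I)/2$ gives $\Phi\ge T\lambda\gamma-n\ln2$. Hence $T\le 8n\gamma^{-2}\ln2$, which implies (1).

## APPENDIX B

### PROOF OF THE LOWER BOUNDS

#### Part 1. Proof of Lemma 1

For assertion 1 it suffices to treat an unspoiled draw. Fix $g\ne g'$ and condition on all the chosen points. Since $r$ is uniform, $\psi_g$ is uniform and independent of the triple $(y_g,y_{g'},\Delta)$, where

$$\Delta=\psi_g+\psi_{g'}=(L_g+L_{g'})\circ\phi+e_g+e_{g'}.$$

We show that this triple is uniform.

*Case (a): $x_g=x_{g'}$.* Both $y_g$ and $y_{g'}$ are chosen afresh. Since $L_g+L_{g'}$ is onto, $\Delta$ is uniform in $\mathcal L^w$ and independent of them.

*Case (b): $x_g\ne x_{g'}$.* The values $\phi(x_g)$ and $\phi(x_{g'})$ are independent and uniform. Condition on them. Then $(L_g+L_{g'})\circ\phi$ is uniform among the members of $\mathcal L^w$ with prescribed values at these two points. At the same points, $e_g+e_{g'}$ takes the values

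$$\xi_g(x_g)+e_{g'}(x_g)\qquad\text{and}\qquad e_g(x_{g'})+\xi_{g'}(x_{g'}).$$

These are independent and uniform, because the four values of $\xi_g$ and $\xi_{g'}$ at the two points are. So $\Delta$ is uniform. Replacing $\phi(x_g)$ or $\phi(x_{g'})$ by a fresh value preserves the uniformity of the triple.

The pair $(x_g,x_{g'})$ is itself uniform, and assertion 1 follows.

For assertion 2, equation (4) gives

$$\psi_{g'}(x_g)+L_{g'}(y_g)=r(x_g)+e_{g'}(x_g).$$

If $g'=g$, the last term is $\mathbf 1$. Otherwise $x_g$ and $x_{g'}$ differ in some block, and the corresponding coordinate of that term is zero.

For assertion 3, the probability of serving $g$ is

$$(1-\eta)(1-1/G)^{G-1}2^{-w}\ge\pi.$$

Condition on this event. The point $x_{g'}$ remains uniform, because the conditional law of the points is invariant under a common translation. Given all the points and the functions $\xi$, the value $y_{g'}$ is uniform. Given this as well, $r$ makes $\psi_{g'}$ uniform. Thus the output for $g'$ has the same law as without the conditioning. ∎

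#### Part 2. Most Patterns Are Composed of Tag Features

Fix a pattern, a bundle $B$ and a repetition $\rho$. Let $B=u_0,u_1,\dots,u_h$ be the path to the root. Let $p_0$ be empty, and define

$$p_l=(p_{l-1},x_g,\beta_g),$$

where $u_{l-1}=u_lg$ and the switch used is the one drawn at $u_l$ for $(\rho,p_{l-1})$. The repetition *succeeds for $B$* if each of these $h$ switches serves the child on the path.

Suppose it succeeds. By (6) and Lemma 1, the tag $(p_l;\tau^\rho_{u_l}(p_l))$ is passed by $u_{l-1}$ and by no other child of $u_l$. It then becomes $(p_{l-1};\tau^\rho_{u_{l-1}}(p_{l-1}))$. So the root tag $(p_h;\tau^\rho_{u_h}(p_h))$ reaches only the bundle $B$, where it equals $s_B$. If $B$ is not spoiled, the corresponding feature meets the exposed cells in exactly the black cells of $B$.

Call a pattern *defective* if some bundle is spoiled or has no successful repetition. Every other pattern agrees, on its exposed cells, with a union of $G^h$ tag features.

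Join two defective patterns if they expose a common cell.

**Lemma 2.** *With probability $1-o(1)$, every component of this graph has fewer than $2\ln M$ patterns.*

*Proof.* Fix the keys, so that the patterns are independent. Fix a leaf, and let $V$ be the list of offsets of the inner nodes on its path in one pattern.

Condition on Step 1, after which the repetitions are independent. Fix a bundle $B$, and reveal the switches of a repetition by increasing height. At each height, the lower draws determine which switch matters to $B$. They also determine the terms $\tau$ in (6). The part of $V$ at this height consists of one output from each of several independent switches, translated by these terms. By Lemma 1, it is uniform and independent of whether the relevant switch serves the path to $B$.

It follows that $V$ is uniform and independent of Step 1, and that

$$\Pr[\text{defective}\mid V]\le G^h\bigl(\eta+(1-\pi^h)^R\bigr)\le2G^h\eta.$$

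With the keys fixed, the names on the path are in one-to-one correspondence with the indices on the path together with $V$. A pattern therefore exposes a given cell and is defective with probability at most $2G^h\eta D/N$. It is defective and shares an exposed cell with a given pattern with probability at most

$$2G^h\eta D^2/N=\frac1{10M}.$$

The expected number of trees on $k$ vertices in the graph is at most

$$\binom Mk k^{k-2}(10M)^{-(k-1)}\le10M(e/10)^k.$$

For $k=\lceil2\ln M\rceil$ this tends to zero. ∎

#### Part 3. The Remaining Features

**Lemma 3.** *With probability $1-o(1)$, the list has*

$$K=O(G^{h+1}\log G) \tag{B-1}$$

*features. In Case (B) this remains true when all unexposed cells are colored black.*

*Proof.* By (10) and (11), the number of tag features is within this bound.

*Case (A).* We account for the defective patterns with $O(\log G)$ further features.

Here $n_l<2B_l^8$ for $l\ge1$. Hence $M\le C'n_0^{9^h}$, where $C'$ depends on $G$ but not on $n_0$. Put $J=2\cdot9^h+2$.

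Each pattern has $d'=G^h+G^{h+1}-1$ bundle and leaf indices. They are independent, and each has at least $n_0$ possible values. Within a set of patterns, call such an index *repeated* if it equals the corresponding index of another member.

Suppose every member of a set of $k$ patterns has more than $J$ repeated indices. Then at least $kJ/2$ indices equal the corresponding index of an earlier member. This has probability at most $2^{kd'}(k/n_0)^{kJ/2}$. The sum over all nonempty sets with $k<2\ln M$ is at most

$$\sum_{k\ge1}\Bigl[M\,2^{d'}(2\ln M/n_0)^{J/2}\Bigr]^k=o(1).$$

Assume that no such set exists and that the conclusion of Lemma 2 holds. From each component, repeatedly remove a member with at most $J$ repeated indices, and then reverse the order of removal. A shared cell requires both a repeated bundle index and a repeated leaf index. So each pattern shares at most $J^2$ exposed cells with its predecessors.

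Assign to each leaf a binary string of length $K_1=O(\log D)$, in such a way that any $J^2$ leaves display every combination of bits in some coordinate. Random strings have this property by a union bound, and the constant depends only on $J$. Each cell exposed by a defective pattern will receive the string of its leaf or the complement of that string.

Treat the patterns in order. At most $J^2$ exposed cells of the current pattern already have strings, and they belong to distinct leaves. Choose a coordinate $j$ at which all these strings agree with the pattern's colors. Give each remaining exposed cell whichever of its two strings has the correct color at $j$.

Let the $j$th new feature consist of the cells whose strings have a 1 at $j$. Every defective pattern agrees on its exposed cells with one new feature.

*Case (B).* By (3), $k_l=O(G^{l-1+\mu}\log G)$. By (12) and induction,

$$\log n_0=O(\log G),\qquad \log S_l=O(G^{l-1+\mu}\log G)\quad(l\ge1),\qquad \log N=O(G^{h-1+\mu}\log G). \tag{B-2}$$

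We first cover the unexposed cells. For each inner node, each bit of its name, and each value of that bit, take the set of cells below the node whose name there has that value in that bit. Do the same for the index of each leaf label $i$, taking all bundles together. A pattern selects the sets that disagree with its own names. Their union is exactly its set of unexposed cells. The number of these features is

$$2(G^{h+1}-1)\log_2n_0+2\sum_{l=1}^hG^{h-l+1}\log_2S_l=O(G^{h+1}\log G).$$

All white cells are exposed, so the tag features selected in Part 2 lie inside the pattern. This accounts for every pattern that is not defective.

Finally, number the patterns within each component of the graph of Lemma 2. For each $j$, form one feature from the exposed black cells of all patterns numbered $j$. These patterns have disjoint sets of exposed cells, so the feature lies inside each of them. Fewer than $2\ln M$ features are added, and by (B-2) this is within (B-1). ∎

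#### Part 4. The Colors Appear Random

In each pattern, give every shift an independent uniform *substitute* of the same length. The *substitute name* of an inner node is its index together with its substitute.

Let $u$ be a node other than a leaf. A *cluster at $u$* is a maximal set of patterns with the same substitute names at all inner nodes from the root down to and including $u$. There is one cluster at the root. Every other cluster lies within a unique parent cluster.

If $u$ has height $l$, the cluster of a given pattern contains on average fewer than

$$M/(S_{l+1}\cdots S_h)=n_lB_l$$

other patterns. Call a cluster *small* if it has at most $n_l^{1+\delta}$ members. By (12) and Markov's inequality, the cluster of a given pattern fails to be small with probability at most $2n_l^{-\delta/2}$.

We shall *mark* certain small clusters. A cluster below the root is marked only if its parent is. A *unit* is either a marked cluster at a bundle, or a marked cluster at a higher node together with one pair $(\rho,p)$.

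To *replace* a unit at $u$, overwrite the corresponding component of the shifts of all children of $u$ by the substitutes, in every pattern of the cluster. Keys lower in the tree are then looked up under the new names. We replace the units one at a time, by decreasing height.

Consider a unit at $u$ whose turn has come. Two facts hold.

1. *Its key entries are used by no other pattern.* All clusters above it have been completely replaced. By induction from the root, a pattern bears the names that define the cluster exactly when it belongs to the cluster.

2. *Its random draws affect the list only through its own shifts.* Apart from the outputs or leaf offsets, a switch or seed drawn at $u$ enters only $\tau_u$. By (6), $\tau_u$ enters only the offset of $u$. That offset is no longer used, since either $u$ is the root or its shift has been overwritten.

By (6) and (7), the indices and shifts of the unit are therefore planted samples of the form (2), with an admissible $Q$. Above the bundles they are translated by the terms $\tau_{ug}^\rho(p)$, which are independent of these samples. Replacing the unit turns them into null samples.

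The rest of the list can be computed from these samples and independent randomness, in time polynomial in $N$. In particular, other components and other bundles that use the same indices are simulated with their own keys. Hence a test that detects the replacement of one unit distinguishes planted from null samples with $n=n_l$.

#### Part 5. Proof of Theorem 1

Use Case (A) with $w=1$. Specify a pattern and a leaf. Going down the path to that leaf, mark the clusters containing the pattern for as long as they are small. With probability $1-o(1)$, all $h+1$ of them are marked.

The number of units is bounded independently of $N$. For a unit of height $l$, condition on the substitute names that determine its cluster. Its own indices remain independent and uniform. Since $N$ is polynomial in $n_l$, Hypothesis A shows that each replacement changes the success probability of a polynomial-size circuit by $o(1)$.

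If all $h+1$ clusters are marked, then after the last replacement the specified color is a uniform bit independent of everything else in the list. The original success probability is therefore at most $1/2+o(1)$. This bound is uniform over the specified positions, because a circuit may use the best position for each $N$.

Now choose $h$ with $1/(h+1)<\varepsilon$, and choose $c>C(h+2)$. Given a large $K$, take the largest power of two $G$ for which the bound (B-1) is at most $K$. Then $K=\Theta(G^{h+1}\log G)$, while $D\ge G^{2h+1}/2$. For large $K$ it follows that

$$M\ge K^CN,\qquad D\ge3\bigl(K^{2-\varepsilon}+1\bigr). \tag{B-3}$$

With Lemma 3, this proves assertions 1–3.

By assertion 3, an efficient machine makes at least $(1/2-o(1))DM$ expected errors on the random list. Lists without $K$ features contribute only $o(DM)$ of these. By (B-3), the guarantee $K^{2-\varepsilon}M+K^CN$ is at most $DM/3$, so it cannot hold. ∎

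#### Part 6. Proof of Theorem 2

Use Case (B), with all unexposed cells black. By (11), (12) and $c>h$, the arity, the alphabet size and $1/\eta$ at height $l$ are all at most $n_l^\delta$. Thus Hypothesis B applies.

Working downward, mark every small cluster whose array of children's indices is good and whose parent, if it has one, is marked. Given the substitute names that define a cluster, this array is uniform. For a given pattern and leaf, all clusters on the path are therefore marked except with probability at most

$$\sum_{l=0}^h\bigl(2n_l^{-\delta/2}+n_l^{-\delta}\bigr)=o(1).$$

By Markov's inequality, with probability $1-o(1)$ at least $DM/2$ leaf shifts belong to marked clusters.

When replacing the units at a given height, condition on all indices and on the substitute names that define the clusters at that height. This fixes which of those clusters are marked. The total number of units is polynomial in $N$. Also $n_l^\delta\ge G^{2h+2}$, whereas $\log N=O(G^h\log G)$. Hence all the replacements together change the acceptance probability of an efficient test by $o(1)$.

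Suppose an efficient code uses at most $DM/3$ bits on every list with $K$ features, where $K$ is the bound in (B-1). Consider the test that encodes the list, checks that the length is at most $DM/3$, and checks that decoding recovers the list. By Lemma 3, it accepts the original list with probability $1-o(1)$.

After all replacements, condition on everything except the substitutes at the leaves. With probability $1-o(1)$, the list is then uniform over at least $2^{DM/2}$ possibilities. Fewer than $2^{DM/3+1}$ lists pass the test. So the test accepts with probability $o(1)$, a contradiction.

It remains to check that each length in the theorem is at most $DM/3$ for suitable parameters. In both parts take $c>C(h+2)$, so that $K^CN\le M$ for large $G$.

For (a), take $w=1$ and $1/(h+1)<\varepsilon$. Then (B-3) holds for large $G$.

For (b), take $h=1$ and $w>2C/\varepsilon$. Then $K=O(G^2\log G)$ and $D\ge G^3/2$. By (B-2), $(\log N)^C\le G^\varepsilon$ for large $G$. The length in (b) is therefore at most $G^{3-\varepsilon+o(1)}M$, which is less than $DM/3$. ∎
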